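\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\goal}{\eta^{\mathrm{goal}}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof that Markovian Agents Can Be Steered}
\author{Claude}
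\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mediator can influence learning agents by adding to their rewards. \citet{huang2024} state that this suffices to bring natural policy gradient agents arbitrarily close to any desired policy, even if their advantage estimates are noisy and biased. We give a short proof. The mediator cancels the original reward and pays the difference between the target and the current policy, projected orthogonally to the current policy. A telescoping sum then gives the theorem, with any payment cap larger than one. The same one-step lemma yields the quantitative version for policy mirror descent, whose horizon is logarithmic in the accuracy. The projection also repairs a step of the original proof. The constant in our horizon depends on the number of actions, and we show that such a dependence is necessary.
\end{abstract}

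\section{Introduction}

Agents who learn in a Markov game may settle on a poor outcome. In the \emph{steering problem}, a mediator offers them non-negative additional rewards for $T$ rounds, aiming at a small \emph{\textbf{steering gap}} between the final policy and the best one. \citet{huang2024} study this problem for \emph{\textbf{Markovian agents}}. Their main result (Thm.~4.2 there, formalized in their Appx.~D.2.2) says that every positive gap is attainable for Natural Policy Gradient (NPG) and Policy Mirror Descent (PMD) agents. The agents' advantage estimates need only be bounded by, and positively correlated with, the true advantages.

Their proof builds a reward from the advantage functions of the original game and tracks a distance between dual variables. It uses two lemmas on Bregman projections, replaces a boundary target by an interior one, and needs a payment cap exponential in $T$. This leads us to ask:
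\begin{center}
\emph{How much of this construction is needed to steer the agents?}
\end{center}
Our answer has three parts.
\begin{itemize}[leftmargin=*]
\item \textbf{A One-Step Lemma}: In Sec.~\ref{sec:step}, we give a reward that moves the agents in a prescribed direction on average. It involves neither the transitions nor the value functions of the game.
\item \textbf{Existence Theorems}: In Sec.~\ref{sec:theorems}, we deduce the NPG theorem with no dual variables, no approximation of the target, and any cap $U_{\max}>1$. A second application of the lemma gives the formal PMD statement. The two deductions are independent and take a few lines each.
\item \textbf{The Constant in the Horizon}: The formal statement of \citet{huang2024} gives its horizon in $\Theta(\cdot)$ notation. We obtain it with constant $2m$, where $m$ is the largest number of actions of an agent. Their calculation suggests an absolute constant, but in Sec.~\ref{sec:lower} we show that the statement is false under that reading. This example is not used in the existence proofs.
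\end{itemize}

\subsection{Closely Related Works}

\textbf{Steering by Payments}\quad
The model and the theorem are due to \citet{huang2024}, and we know of no other proof. For the PMD statement we keep their quadratic potential, step size and worst-case growth bound, and change the reward. \citet{zhang2023} introduced the steering problem for no-regret learners. The closest reward design is that of \citet{widmer2025} for no-regret agents in mean-field games. They neutralize the intrinsic reward by a ``sandboxing'' payment and pay a shifted difference between the target and current densities. Our reward has both features. What we add is the orthogonal projection, which makes it work for biased estimates. \citet{zhang2026} study steering of exact continuous-time learners by a player who makes no payments. Like them, we remove the constant component of the dual variables.

\textbf{Potential Arguments}\quad
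Telescoping a relative entropy is the standard analysis of multiplicative weights \citep{freund1999} and of NPG \citep{agarwal2021}. Descent along random directions that make an acute angle with a gradient is the pseudogradient method of \citet{polyak1973}. We claim no novelty for either technique.

\section{Preliminary}

\textbf{Markov Game}\quad
There are $N$ agents, a horizon $H$, a finite state space $\cS$, and finite action sets $\cA^n$ with product $\cA$. The transitions are arbitrary and the rewards are $r^n_h:\cS\times\cA\to[0,1]$. Let $m:=\max_n|\cA^n|$.

A \emph{block} is a triple $i=(n,h,s)$, and a \emph{vector} $x$ has a component $x_i\in\mathbb{R}^{\cA^n}$ for each block. A joint policy $\pi$ is a vector whose components are probability distributions. Its \emph{advantage} under a given reward is also a vector. The entry at block $(n,h,s)$ and action $a$ is the expected return of agent $n$ from $(h,s)$ when it first plays $a$, minus its value at $(h,s)$, with all other actions drawn from $\pi$.

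\textbf{Two Projections}\quad
Norms and inner products are Euclidean unless marked otherwise. A vector $x$ is \emph{balanced} if every $x_i$ sums to zero, and \emph{$\pi$-centered} if $\la\pi_i,x_i\ra=0$ for every $i$. Differences of policies are balanced, and advantages of $\pi$ are $\pi$-centered. We write $C$ and $P_\pi$ for the orthogonal projections onto these two subspaces. Thus $C$ subtracts the arithmetic mean in each block, and
\[
(P_\pi x)_i=x_i-\frac{\la\pi_i,x_i\ra}{\|\pi_i\|^2}\,\pi_i .
\]

\section{The Problem Formulation}

We use the known-model setting of \citet{huang2024}. In round $t\in[T]$, the mediator looks at the history, which includes $\pi_t$, and chooses rewards $u^n_{t,h}:\cS\times\cA\to[0,U_{\max}]$. Let $A_t$ be the advantage of $\pi_t$ under $r+u_t$. The agents form a random $\pi_t$-centered estimate $\hA_t$ of $A_t$ and update with a learning rate $\alpha>0$.

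\begin{definition}[NPG and PMD]\label{def:dynamics}
NPG agents update by $\pi_{t+1,i}(a)\propto\pi_{t,i}(a)\exp(\alpha\hA_{t,i}(a))$. PMD agents have regularizers $\phi^n$ that are $\mu$-strongly convex on the simplex. They update a dual vector by $\theta_{t+1}=\theta_t+\alpha\hA_t$ and play the policy \emph{induced} by it:
\begin{equation}\label{eq:induced}
\pi_{t,i}=\argmax_{z\in\Delta(\cA^n)}\big\{\la\theta_{t,i},z\ra-\phi^n(z)\big\},\qquad i=(n,h,s).
\end{equation}
\end{definition}

Eq.~\eqref{eq:induced} is the Bregman projection of $(\nabla\phi^n)^{-1}(\theta_{t,i})$ onto the simplex. NPG is the case of negative entropy, with $\mu=1$. For general PMD, the strategy of \citet{huang2024} reads $\theta_t$, and ours reads $C\theta_t$. For NPG the latter is just $C\log\pi_t$.

\begin{assumption}[Incentive Driven Agents]\label{ass:agents}
There are constants $0<\lmin\le\lmax$ such that, almost surely,
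\[
\la\EE_t\hA_t,A_t\ra\ge\lmin\|A_t\|^2,\qquad \|\hA_t\|\le\lmax\|A_t\|.
\]
Here $\EE_t$ is conditional on the history up to and including $u_t$.
\end{assumption}

\begin{assumption}[Lipschitz Goal]\label{ass:goal}
The mediator's goal function satisfies $|\goal(\pi)-\goal(\pi')|\le L\|\pi-\pi'\|$ for some $L>0$.
\end{assumption}

The steering gap of a strategy is $\EE[\max_\pi\goal(\pi)-\goal(\pi_{T+1})]$, and $\Psi^\epsilon$ is the set of strategies with gap at most $\epsilon$. Both assumptions hold throughout. We abbreviate
\[
\kappa:=\frac{\lmax}{\lmin},\qquad c_*:=\frac{\lmin}{\alpha\lmax^2}.
\]

\section{Existence of Steering Strategies with Small Gap}\label{sec:existence}

We first state the one-step lemma, then the two existence theorems, and finally the lower bound. Their proofs are in Appx.~\ref{app:existence} and Appx.~\ref{app:lower}.

\subsection{One Steering Step}\label{sec:step}

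Suppose the mediator wants $\hA_t$ to correlate with a vector $g$. It cannot in general make $A_t$ a multiple of $g$, since advantages are $\pi_t$-centered. However, $\hA_t$ is $\pi_t$-centered too, so $g$ and $P_{\pi_t}g$ have the same inner product with it. The mediator should therefore offer $P_{\pi_t}g$.

\begin{lemma}[One Step]\label{lem:step}
Let $g$ be a balanced vector determined by the history, let $0<c\le c_*$, and put $v:=cP_{\pi_t}g$. Choose
\begin{equation}\label{eq:reward}
u^n_{t,h}(s,\mathbf{a}):=1-r^n_h(s,\mathbf{a})+\|v\|_\infty+v_{(n,h,s)}(a^n).
\end{equation}
Then $0\le u_t\le1+2\|v\|_\infty$, $\ \alpha\|\hA_t\|\le\|g\|/\kappa$, and
\begin{equation}\label{eq:gain}
\EE_t\Big[\alpha\la g,\hA_t\ra-\frac{\alpha^2}{2}\|\hA_t\|^2\Big]\ \ge\ \frac{\alpha c\lmin}{2m}\,\|g\|^2 .
\end{equation}
\end{lemma}

In particular, the choice $g=0$ forces $\hA_t=0$ and keeps the agents where they are.

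\subsection{Existence for NPG and for General PMD}\label{sec:theorems}

Taking $g=\pi^*-\pi_t$ gives the main theorem of \citet{huang2024}. Their requirement that $U_{\max}$ be large enough becomes $U_{\max}>1$.

\begin{theorem}[NPG]\label{thm:npg}
Let NPG agents start from a policy $\pi_1$ with full support, and let $\pi^*$ maximize $\goal$. For any $\epsilon>0$ and $U_{\max}>1$, we have $\Psi^\epsilon\ne\emptyset$ for every positive integer
\[
T\ge\frac{2mL^2}{\alpha c\lmin\epsilon^2}\sum_i\KL(\pi^*_i\|\pi_{1,i}),
\qquad\text{where } c:=\min\Big\{c_*,\frac{U_{\max}-1}{3}\Big\}.
\]
\end{theorem}

Taking $g$ to be the error in the dual space gives their formal version, with its logarithmic horizon.

\begin{theorem}[PMD]\label{thm:pmd}
Let PMD agents start from $\theta_1$, and let $\epsilon>0$. Suppose that $\tilde\theta$ induces a policy $\tilde\pi$ with $\goal(\tilde\pi)\ge\max_\pi\goal(\pi)-\epsilon/2$, and put $D:=\|\tilde\theta-\theta_1\|$. Then $\Psi^\epsilon\neq\emptyset$ whenever
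\[
T\ge2m\kappa^2\log\frac{2LD}{\mu\epsilon}
\qquad\text{and}\qquad
U_{\max}\ge1+2c_*(1+1/\kappa)^TD .
\]
\end{theorem}

For comparison, \citet{huang2024} ask for $T=\Theta(\kappa^2\log\frac{LD}{\mu\epsilon})$ and $U_{\max}\ge2H+2c_*(1+1/\kappa)^TD$. The factor $m$ need not enter the cap: Remark~\ref{rem:cap} gives a cap that does not depend on $T$.

\subsection{The Horizon Must Depend on the Number of Actions}\label{sec:lower}

The contraction estimate of \citet{huang2024} treats $A_t$ as a multiple of $\tilde\theta-\theta_t$. Their reward actually produces a multiple of this vector \emph{minus its $\pi_t$-mean in each block}. Such a shift does not change an induced policy. It does change the inner product with $\hA_t$, which need not be balanced. Our projection accounts for this at the price of the factor $m$, and no other strategy can remove the dependence on $m$ altogether.

\begin{proposition}[Lower Bound]\label{prop:lower}
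For every $m\ge4$ there is an instance with one deterministic Markovian NPG agent, $m$ actions, $\kappa=3$, $L=\mu=1$, an optimal target $\tilde\pi$, and $D\le4\sqrt m\log m$, such that the following holds. For $\epsilon=1/(2m)$, we have $\Psi^\epsilon=\emptyset$ for all $T\le\sqrt m/18$ and all $U_{\max}$.
\end{proposition}

In these instances $\kappa^2\log\frac{LD}{\mu\epsilon}=O(\log m)$. Hence the constant in the $\Theta(\cdot)$ cannot be absolute.

\section{Conclusion}

The existence theorem for incentive driven agents follows from one projected reward and a standard potential argument. The best constant in the logarithmic horizon lies between order $\sqrt m/\log m$ and order $m$, and we leave its exact growth open. Like the original theorem, our results concern the steering gap under a known model and do not minimize the steering cost.

\begin{thebibliography}{9}
\bibitem[Agarwal et~al.(2021)]{agarwal2021}
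A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{Journal of Machine Learning Research}, 22(98), 2021.

\bibitem[Freund and Schapire(1999)]{freund1999}
Y.~Freund and R.~E. Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 29:79--103, 1999.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Huang et~al.(2024)]{huang2024}
J.~Huang, V.~Thoma, Z.~Shen, H.~H. Nax, and N.~He. Learning to steer Markovian agents under model uncertainty. arXiv:2407.10207, 2024. ICLR 2025.

\bibitem[Polyak and Tsypkin(1973)]{polyak1973}
B.~T. Polyak and Ya.~Z. Tsypkin. Pseudogradient adaptation and training algorithms. \emph{Automation and Remote Control}, 34, 1973.

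\bibitem[Widmer et~al.(2025)]{widmer2025}
L.~Widmer, J.~Huang, and N.~He. Steering no-regret agents in MFGs under model uncertainty. AISTATS 2025. arXiv:2503.09309.

\bibitem[Zhang et~al.(2023)]{zhang2023}
B.~H. Zhang, G.~Farina, I.~Anagnostides, F.~Cacciamani, S.~M. McAleer, A.~A. Haupt, A.~Celli, N.~Gatti, V.~Conitzer, and T.~Sandholm. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221, 2023.

\bibitem[Zhang et~al.(2026)]{zhang2026}
H.~Zhang, S.~Du, and R.~Dong. A controllability perspective on steering follow-the-regularized-leader learners in games. arXiv:2603.27081, 2026.
\end{thebibliography}

\appendix

\section{Proofs of the Existence Results}\label{app:existence}

\subsection{The One-Step Lemma}

\begin{proof}[Proof of Lem.~\ref{lem:step}]
The range of $u_t$ is clear from Eq.~\eqref{eq:reward}. The modified reward is a constant plus $v_{(n,h,s)}(a^n)$, and $v$ has mean zero under $\pi_t$ in every block. So the expected reward of all later stages is the same whatever happens now, and $A_t=v$.

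Write $P=P_{\pi_t}$. Since $P\hA_t=\hA_t$, Assump.~\ref{ass:agents} gives
\[
\EE_t\la g,\hA_t\ra=\EE_t\la Pg,\hA_t\ra\ge c\lmin\|Pg\|^2,
\qquad
\|\hA_t\|\le c\lmax\|Pg\|.
\]
As $c\le c_*$, it follows that $\alpha\|\hA_t\|\le\|g\|/\kappa$ and that the left side of Eq.~\eqref{eq:gain} is at least $\frac12\alpha c\lmin\|Pg\|^2$.

Finally, take a block $i$ with $k\le m$ actions and put $p=\pi_{t,i}$. Since $g_i$ sums to zero, Cauchy--Schwarz gives $\la p,g_i\ra^2=\la p-\one/k,g_i\ra^2\le(\|p\|^2-1/k)\|g_i\|^2$. Therefore
\[
\|(Pg)_i\|^2=\|g_i\|^2-\frac{\la p,g_i\ra^2}{\|p\|^2}\ge\frac{\|g_i\|^2}{k\|p\|^2}\ge\frac{\|g_i\|^2}{m}.
\]
Summing over the blocks proves Eq.~\eqref{eq:gain}.
\end{proof}

\subsection{Natural Policy Gradient}

We use Hoeffding's lemma \citep{hoeffding1963}: if $\EE X=0$ and $|X|\le b$, then $\log\EE e^X\le b^2/2$.

\begin{proof}[Proof of Thm.~\ref{thm:npg}]
Apply Lem.~\ref{lem:step} in each round with $g=\pi^*-\pi_t$. Every block of $g$ has norm at most $\sqrt2$, so $u_t\le1+2\sqrt2c\le U_{\max}$. Let $\Phi_t:=\sum_i\KL(\pi_i^*\|\pi_{t,i})\ge0$. Since $\hA_t$ is $\pi_t$-centered, Hoeffding's lemma gives
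\[
\Phi_{t+1}-\Phi_t=\sum_i\log\EE_{a\sim\pi_{t,i}}e^{\alpha\hA_{t,i}(a)}-\alpha\la\pi^*,\hA_t\ra
\le\frac{\alpha^2}{2}\|\hA_t\|^2-\alpha\la\pi^*-\pi_t,\hA_t\ra .
\]
Taking expectations, using Eq.~\eqref{eq:gain} and summing over $t$, we obtain
\[
\frac{\alpha c\lmin}{2m}\sum_{t=1}^T\EE\|\pi^*-\pi_t\|^2\le\Phi_1 .
\]
So $\EE\|\pi^*-\pi_\tau\|^2\le\epsilon^2/L^2$ for some deterministic $\tau\le T$. Follow this strategy before round $\tau$, and use $g=0$ from then on. Then $\pi_{T+1}=\pi_\tau$, and the gap is at most $L\,\EE\|\pi^*-\pi_\tau\|\le\epsilon$.
\end{proof}

\subsection{General Policy Mirror Descent}

\begin{proof}[Proof of Thm.~\ref{thm:pmd}]
Apply Lem.~\ref{lem:step} with $c=c_*$ and $g=e_t:=C(\tilde\theta-\theta_t)$. We have $\|e_1\|\le D$ and $\|e_{t+1}\|=\|C(e_t-\alpha\hA_t)\|\le\|e_t-\alpha\hA_t\|$. Since $\alpha c_*\lmin=\kappa^{-2}$, the lemma gives
\begin{equation}\label{eq:contract}
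\|e_{t+1}\|\le\Big(1+\frac1\kappa\Big)\|e_t\|,
\qquad
\EE_t\|e_{t+1}\|^2\le\Big(1-\frac1{m\kappa^2}\Big)\|e_t\|^2 .
\end{equation}
By the first bound, $u_t\le1+2c_*\|e_t\|\le U_{\max}$. By the second, $\EE\|e_{T+1}\|\le D\exp(-T/(2m\kappa^2))\le\mu\epsilon/(2L)$.

The objective in Eq.~\eqref{eq:induced} is $\mu$-strongly concave, so its maximum exceeds its value at any $z$ by at least $\mu/2$ times the squared distance from $z$ to the maximizer. Apply this to $\theta_t$ at $\tilde\pi$ and to $\tilde\theta$ at $\pi_t$, and add over all blocks. As $\tilde\pi-\pi_t$ is balanced,
\[
\mu\|\tilde\pi-\pi_t\|^2\le\la\tilde\theta-\theta_t,\tilde\pi-\pi_t\ra=\la e_t,\tilde\pi-\pi_t\ra .
\]
Thus $\|\tilde\pi-\pi_t\|\le\|e_t\|/\mu$, and the gap is at most $\epsilon/2+(L/\mu)\,\EE\|e_{T+1}\|\le\epsilon$.
\end{proof}

The existence proofs are now complete. The next two remarks are optional refinements.

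\begin{remark}[A Cap Independent of $T$]\label{rem:cap}
Let $D>0$ and $R:=4LD^2/(\mu\epsilon)$. If $T\ge2m\kappa^2\log\frac{4LD}{\mu\epsilon}$, then $U_{\max}\ge1+2c_*R$ suffices. To see this, use $g_t:=e_t$ when $\|e_t\|\le R$, and $g_t:=0$ otherwise. If $g_t=0$, nothing moves and $g_{t+1}=0$. Otherwise Eq.~\eqref{eq:contract} holds and $\|g_{t+1}\|\le\|e_{t+1}\|$. Hence
\[
\EE\|e_{T+1}\|^2\le D^2,\qquad \EE\|g_{T+1}\|^2\le D^2\exp(-T/(m\kappa^2)).
\]
Since $\|e_t\|\le\|g_t\|+\|e_t\|^2/R$, we again get $\EE\|e_{T+1}\|\le\mu\epsilon/(2L)$.
\end{remark}

\begin{remark}[Variants]
Payments can be made to depend only on an agent's own action. In Eq.~\eqref{eq:reward}, replace $r^n_h$ by its average over the other agents' actions under $\pi_t$. The expected modified reward given $(s,a^n)$ is unchanged, so still $A_t=v$.

The proof of Thm.~\ref{thm:pmd} also covers projected gradient ascent, $\pi_{t+1,i}=\mathrm{Proj}_{\Delta(\cA^n)}(\pi_{t,i}+\alpha\hA_{t,i})$. Take $e_t=\tilde\pi-\pi_t$, $D=\|e_1\|$ and $\mu=1$. The inequality $\|e_{t+1}\|\le\|e_t-\alpha\hA_t\|$ holds because Euclidean projection is non-expansive.
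\end{remark}

\section{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Prop.~\ref{prop:lower}]
\textbf{The instance.}
Take one agent, one state, $H=1$, $r=0$ and $\alpha=1$, and write $\ell:=\log m$. Let $\tilde\pi$ be uniform, $\goal(\pi):=1-\|\pi-\tilde\pi\|$, and $\pi_1\propto(m^4,1,\dots,1)$. We normalize the dual vectors as \citet{huang2024} do: $\tilde\theta=0$ and $\theta_1=\log\pi_1-\la\pi_1,\log\pi_1\ra\one$. The entries of $\theta_1$ are at most $4\ell$ in absolute value, so $D\le4\ell\sqrt m$.

For $x\in\mathbb{R}^m$ with arithmetic mean $\bar x$, define
\[
G(x):=\log\sum_a e^{x_a}-\bar x\ \ge\ \max_a x_a-\bar x .
\]
This function is invariant under adding a constant. Let $G_t:=G(\log\pi_t)=-\frac1m\sum_a\log\pi_t(a)$. Then $G_{t+1}=G(\log\pi_t+\hA_t)$ and $G_1\ge4\ell(1-1/m)\ge3\ell$.

\textbf{The agent.}
Put $x:=\log\pi_t+A_t$. If $\|A_t\|\le18\ell$ or $G(x)\ge3\ell$, the agent uses $\hA_t=A_t$. Otherwise, let $a,b$ index the two largest entries of $x$, labeled so that $\pi_t(a)\le\pi_t(b)$, with all ties broken by index. The agent then uses
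\[
\hA_t=A_t+6\ell w,\qquad w_a=1,\quad w_b=-\pi_t(a)/\pi_t(b),\quad w_j=0\ \text{ for } j\ne a,b .
\]
This rule is deterministic and Markovian, and $\hA_t$ is $\pi_t$-centered. Since $\|w\|\le\sqrt2$, we always have $\|\hA_t-A_t\|\le\|A_t\|/2$. So Assump.~\ref{ass:agents} holds with $\lmin=1/2$ and $\lmax=3/2$.

\textbf{Progress is slow.}
We claim that, whatever the mediator does,
\begin{equation}\label{eq:slow}
G_{t+1}\ge\min\big\{3\ell,\ G_t-18\ell/\sqrt m\big\}.
\end{equation}
There are three cases.
\begin{itemize}[leftmargin=*]
\item If $G(x)\ge3\ell$, then $G_{t+1}=G(x)\ge3\ell$.
\item If $\|A_t\|\le18\ell$, Jensen's inequality gives $\log\sum_j\pi_t(j)e^{A_t(j)}\ge0$. The arithmetic mean of $A_t$ is at most $\|A_t\|/\sqrt m$, so $G_{t+1}\ge G_t-18\ell/\sqrt m$.
\item In the remaining case, the largest entry of $x-\bar x\one$ is below $3\ell$. The entries sum to zero, so the second largest is at least $-3\ell/(m-1)\ge-\ell$. Since $\bar w\le1/m$,
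\[
G_{t+1}=G(x+6\ell w)\ge x_a-\bar x+6\ell(1-\bar w)\ge-\ell+\tfrac92\ell\ge3\ell .
\]
\end{itemize}
By Eq.~\eqref{eq:slow} and induction, $G_{T+1}\ge2\ell$ whenever $T\le\sqrt m/18$. Some action then has probability at most $m^{-2}$ under $\pi_{T+1}$. On every trajectory, the gap is therefore at least $1/m-1/m^2>1/(2m)$.
\end{proof}

\end{document}
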